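# One Missing Dimension Can Reduce Pairwise Ranking to Chance on Shown Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the best achievable pairwise ranking loss depends on the embedding dimension when each user is evaluated on the items shown to her. For every $k\ge2$ and $\varepsilon>0$, we construct implicit feedback that a dot product in dimension $k$ ranks without error, while every dot product in dimension $k-1$ has loss at least $1/2-\varepsilon$. The same holds when the smaller embedding is followed by a neural network of any prescribed size, even a different one for each user. It follows that every non-increasing curve of loss against dimension can be approximated. We also determine, up to absolute constants, the worst-case advantage over chance of a dot product of insufficient dimension when users give few positive and negative items. For Euclidean triplet embeddings, our theorem extends a recent collapse result from dimension $c\varepsilon^2k$ to the optimal $k-1$. It also gives the exact probabilistic sign-rank of halfspaces at every error below $1/2$.

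## 1 Introduction

Recommender systems for implicit feedback usually represent users and items by vectors, and the dimension of these vectors is chosen by validation. Sidana et al. [1] carry out such a study for RecNet, a model that scores an item by passing the element-wise product of the two vectors through dense layers. They distinguish two evaluation settings: ranking the items shown to a user, and ranking all items. In the first setting, very small dimensions perform best. On one collection the best dimension is one, which they interpret as a *bi-polar popularity model*: each user follows a common order or its reverse. They suggest that non-personalized recommendation may be the best approach in such cases.

This raises the question of what small dimensions reveal about larger ones. Suppose that the feedback is perfectly explained in dimension $k$. By analogy with principal components, one might expect dimension $k-1$ to retain most of the accuracy, and the dense layers to recover part of the rest. The strongest negative result we know [2] is compatible with this expectation, since it forces accuracy $1/2+\varepsilon$ only in dimensions up to $c\varepsilon^2k$.

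We show that, on shown items, nothing need be retained. Our contributions are:

1. a data set that is ranked perfectly in dimension $k$ and at chance level in every smaller dimension, by any scoring network of bounded size (Theorem 1);
2. a characterization of the possible curves of optimal loss against dimension (Theorem 2);
3. the exact order, $\min\{1,\sqrt{r/n_*}\}$, of the advantage guaranteed in dimension $r<k$ when the smaller of each user's two feedback sets has size $n_*$ (Theorem 3).

These are worst-case statements. They do not contradict the measurements of [1], but they limit what can be inferred from such measurements.

Section 2 gives the framework and the main theorem, and Section 3 discusses earlier work. Section 4 derives the consequences for the two evaluation settings and for two related problems. Section 5 concludes. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

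## 2 Ranking with an embedding that is too small

A *data set* $S$ consists of a set $\mathcal U$ of $N$ users, a set $\mathcal I$ of $M$ items and, for each user $u$, two disjoint non-empty sets $\mathcal I_u^+,\mathcal I_u^-\subset\mathcal I$. Their union is the set of items shown to $u$. We write $P_u^\pm$ for the uniform distribution on $\mathcal I_u^\pm$.

We call $S$ *$k$-realizable* if there are vectors $\mathbf U_u,\mathbf V_i\in\mathbb R^k$ such that
$$\langle \mathbf U_u,\mathbf V_i\rangle>\langle \mathbf U_u,\mathbf V_{i'}\rangle\qquad\text{for all }u\text{ and all }(i,i')\in\mathcal I_u^+\times\mathcal I_u^-.$$

### 2.1 Learning objective

The pairwise ranking loss of a score $s:\mathcal U\times\mathcal I\to\mathbb R$ is
$$\hat{\mathcal L}(s,S)=\frac1N\sum_u\ \mathbb E_{i\sim P_u^+,\,i'\sim P_u^-}\,\frac{1-\operatorname{sign}\big(s(u,i)-s(u,i')\big)}2 .$$
This is the empirical loss of [1], except that a tie costs $1/2$. A constant score therefore has loss $1/2$.

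We will control a stronger quantity. Let $A_{u,\tau}=\{i:s(u,i)>\tau\}$ and
$$\Delta(s,S)=\frac1N\sum_u\max_{\tau\in\mathbb R}\big|P_u^+(A_{u,\tau})-P_u^-(A_{u,\tau})\big|.$$
Then
$$\hat{\mathcal L}(s,S)\ge\tfrac12-\Delta(s,S).\tag{1}$$
To see this, fix $u$ and $i'$, and use $\operatorname{sign}(t-\tau)=\mathbb 1_{t>\tau}+\mathbb 1_{t\ge\tau}-1$. Since $\mathcal I$ is finite, both indicators describe sets of the form $A_{u,\tau'}$. Replacing $i\sim P_u^+$ by $i\sim P_u^-$ thus changes the expected sign by at most twice the maximum above. After this replacement, the expectation over $i$ and $i'$ is zero by symmetry.

### 2.2 Models of item dimension $r$

We use only one property of the embedding dimension.

**Definition 1.** Let $r\ge1$ be an integer and $H\ge1$. A score $s$ is an *$(r,H)$-model* if, for every $m\ge1$ and all $(u_1,\tau_1),\dots,(u_m,\tau_m)$, the vector $(\mathbb 1_{s(u_j,i)>\tau_j})_{j\le m}$ takes at most $(Hm)^r$ values as $i$ ranges over $\mathcal I$.

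**Proposition 1.** *Let $s(u,i)=F_u(\mathbf V_i)$ with $\mathbf V_i\in\mathbb R^r$. Suppose that every set $\{v:F_u(v)>\tau\}$ is a Boolean combination of at most $t$ sets $\{p>0\}$, where the $p$ are polynomials of degree at most $D$ and $t,D\ge1$. Then $s$ is an $(r,11Dt)$-model.*

*Proof.* At most $tm$ polynomials determine the vector in Definition 1. Subtracting a small positive constant from each makes it non-zero at every $\mathbf V_i$, without changing the items at which it is positive. By Warren's theorem [3], $m'\ge r$ polynomials of degree at most $D$ in $r$ variables have at most $(4eDm'/r)^r$ sign vectors without zeros. For $m'<r$ there are at most $2^r$. ∎

The proposition covers the following scores.

| Score | Admissible $H$ |
|---|---|
| Dot product | $11$ |
| Negative squared Euclidean distance | $22$ |
| RecNet with one hidden layer of $h$ ReLU units | $22(h+1)^r$ |
| Any feed-forward ReLU network with $h$ units | $11\cdot2^{h+1}$ |

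In the third row there are at most $(h+1)^r$ activation patterns, and on each of them the output is affine in $v$. Hence $t\le h+(h+1)^r$. In the fourth row, take one affine function for each unit, including the output, and each activation pattern of the preceding units.

More generally, any fixed architecture built from arithmetic operations, comparisons, exponentials and logarithms gives an $(r,H)$-model, with $H$ independent of its weights. Indeed, the real exponential field is o-minimal [4]. In an o-minimal structure, $m$ members of a fixed definable family of subsets of $\mathbb R^r$ have $O(m^r)$ membership patterns [5].

### 2.3 Collapse below the true dimension

**Theorem 1.** *For all integers $k,L\ge2$ there is a $k$-realizable data set $S_{k,L}$ with*
$$M=2kL^k,\qquad N=\lceil5L^6\ln M\rceil,\qquad|\mathcal I_u^+|=|\mathcal I_u^-|=L^{k-1},$$
*such that every $(r,H)$-model $s$ with $r<k$ satisfies*
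$$\frac12-\hat{\mathcal L}(s,S_{k,L})\ \le\ \Delta(s,S_{k,L})\ \le\ Ck^5H\,L^{-\frac{k-r}{4k}}.\tag{2}$$

The Appendix contains the proof. Three points are worth noting.

- The range $r<k$ is optimal. At $r=k$ the loss is zero for a dot product, and hence for RecNet with two hidden units.
- Only the item representation is restricted in dimension. The weights may be unbounded, and each user may have her own network.
- For fixed $k$, a RecNet with one hidden layer and $r<k$ needs $M^{\Omega(1)}$ units to gain a constant advantage. Polynomial width also suffices, by memorization: choose scalar embeddings with distinct products and interpolate the feedback with $O(NM)$ units.

In the construction, the items are the points of a $k$-dimensional grid and each user is a hyperplane. She is shown the points immediately above and below it, and prefers those above. An $(r,H)$-model groups the items into about $\delta^{-r}$ clusters, within which two items are distinguished by only a fraction $O(\delta)$ of the users. A cluster containing a fraction $\delta^r$ of the grid has relative diameter at least of order $\delta^{r/k}$, which is much larger than $\delta$ when $r<k$. The proof uses this mismatch to show that the model cannot follow the hyperplanes at any scale.

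## 3 Related work

### 3.1 Dimension and accuracy

Rendle et al. [6] compare dot products with learned similarities experimentally. Ohsaka and Togashi [7] and Weller et al. [8] study which rankings or relevant sets can be represented exactly in a given dimension.

The closest result is due to Arvanitakis, Chatziafratis and Luo [2]. They construct triplet constraints that are realizable in $\mathbb R^k$, but of which no embedding in dimension $c\varepsilon^2k$ satisfies more than a fraction $1/2+\varepsilon$. Their proof applies uniform convergence to randomly labelled triplets, which is the source of the factor $\varepsilon^2$. Corollary 2 below reaches dimension $k-1$ for every $\varepsilon$. Their instances have the advantage of size polynomial in $k$. Ours have size polynomial in $1/\varepsilon$ for fixed $k$, but at least exponential in $k$.

### 3.2 Sign-rank and discrepancy

Probabilistic sign-rank was introduced by Alman and Williams [9], and approximate sign-rank by Chornomaz, Moran and Waknine [10]. For homogeneous halfspaces in $\mathbb R^d$, a Helly-type bound in [10] determines the approximate sign-rank when the error is at most about $1/d$. For a fixed error $\eta<1/2$, Bindua et al. [11] give a lower bound $\Omega_\eta(d)$ through the VC dimension. Corollary 3 gives exactly $d$ for both notions.

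Our proof adapts several known ideas. Hatami, Hosseini and Lovett [12] use pairs close to a hyperplane to show that a matrix of constant sign-rank can have very small correlation with every rectangle. This is essentially the case $r=1$ of our question. The second-moment estimate in Lemma 1 is in the spirit of the discrepancy lower bounds of Alexander [13] and of Chazelle, Matoušek and Sharir [14]. Lemma 2 is Dudley's packing argument [15]. Matoušek [16] chains such packings to bound the discrepancy of halfspaces from above, and Fox et al. [17] use packings for incidence bounds. Here the two estimates are combined to separate consecutive dimensions in correlation.

## 4 Consequences

### 4.1 Setting 1: shown items

#### Mean average precision

The dimension study in [1] reports MAP@1 on short lists of shown items. This is the frequency with which the top-ranked item is positive.

**Corollary 1.** *In $S_{k,L}$, test each user on $\ell$ items drawn independently and uniformly from those shown to her, with ties broken at random. The realizing dot product has expected MAP@1 equal to $1-2^{-\ell}$. Any fixed score $s$ has expected MAP@1 at most $1/2+\ell\,\Delta(s,S_{k,L})/4$.*

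*Proof.* The realizing model fails only when all $\ell$ items are negative. For the second claim, condition on the tie-breaking priorities and on all draws except the first. The first draw is then ranked on top exactly when it belongs to some set $A_{u,\tau}$. The probability that it is on top and positive, minus the probability that it is on top and negative, equals $\frac12(P_u^+-P_u^-)(A_{u,\tau})$. Summing over the $\ell$ draws and averaging over users gives $2\,\mathbb E[\mathrm{MAP@1}]-1\le\ell\Delta/2$. ∎

#### Loss as a function of the dimension

The optimal loss of a dot product is at most $1/2$ and does not increase with the dimension. Up to an arbitrarily small error, these are the only constraints on it.

**Theorem 2.** *Let $\frac12\ge\lambda_1\ge\dots\ge\lambda_K\ge0$, $\varepsilon\in(0,1)$ and $H\ge1$. There is a data set on which, for every $r\le K$, some $r$-dimensional dot product has loss at most $\lambda_r+\varepsilon$ and every $(r,H)$-model has loss at least $\lambda_r-\varepsilon$.*

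*Proof.* Put $\lambda_0=1/2$, $\lambda_{K+1}=0$ and $w_j=2(\lambda_{j-1}-\lambda_j)$ for $1\le j\le K+1$. These weights sum to one, and $\sum_{j>r}w_j=2\lambda_r$.

Let $S_1$ be any $1$-realizable data set, and let $S_j=S_{j,L}$ for $2\le j\le K+1$. Choose $L$ so that the bound (2) is at most $\varepsilon/2$ whenever $r<j\le K+1$. Take a disjoint union of copies of the $S_j$ in which the fractions $w_j'$ of users of each kind satisfy $\sum_j|w_j'-w_j|\le\varepsilon$.

The restriction of an $(r,H)$-model to one copy is again an $(r,H)$-model. Its total loss is therefore at least
$$\Big(\frac12-\frac\varepsilon2\Big)\sum_{j>r}w_j'\ge\lambda_r-\varepsilon .$$
Conversely, realize the copies with $j\le r$ exactly and give the zero vector to all other users. The loss is $\frac12\sum_{j>r}w_j'\le\lambda_r+\varepsilon$. ∎

In particular, a bi-polar popularity model can be nearly optimal in every dimension up to $20$, while dimension $21$ removes essentially all of its error.

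#### Users with little feedback

The worst case analyzed in [1] has $|\mathcal I_u^+|=n_*^+$ and $|\mathcal I_u^-|=n_*^-$ for every user. We say that such a data set has *type* $(n_*^+,n_*^-)$, and write $n_*=\min\{n_*^+,n_*^-\}$.

**Theorem 3.** *Let $n_*^+,n_*^-\ge1$.*

1. *On every data set of this type, and for every $r\ge1$, some $r$-dimensional dot product has loss at most $\frac12-c\min\{1,\sqrt{r/n_*}\}$.*
2. *For every $k\ge2$, there is a $k$-realizable data set of this type on which every dot product of dimension $r<k$ has loss at least $\frac12-C\sqrt{r/n_*}$.*

Thus knowing that the data are realizable in dimension $r+1$ improves the guaranteed advantage in dimension $r$ by at most a constant factor over arbitrary feedback.

*Proof.* For part 1, assume $n_*=n_*^+$. The other case follows by exchanging the classes and negating the user vectors. Draw independent standard Gaussian vectors $\mathbf V_i\in\mathbb R^r$ and set $\mathbf U_u=\sum_{i\in\mathcal I_u^+}\mathbf V_i$.

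Fix $i\in\mathcal I_u^+$ and $i'\in\mathcal I_u^-$. Given $\mathbf U_u$, the difference $\mathbf V_i-\mathbf V_{i'}$ is Gaussian with mean $\mathbf U_u/n_*$ and covariance $(2-1/n_*)I$. The pair is therefore correctly ordered with probability
$$\mathbb E\,\Phi\big(Z/\sqrt{2n_*-1}\big),$$
where $\Phi$ is the standard normal distribution function and $Z=\|\mathbf U_u\|/\sqrt{n_*}$. Since $\mathbb EZ^2=r$ and $\mathbb EZ^4\le3r^2$, the Paley–Zygmund inequality gives $\mathbb P(Z^2\ge r/2)\ge1/12$. The expected loss thus satisfies the stated bound, and so does the loss of some outcome.

For part 2, start from $S_{k,L}$ with $L^{k-1}\ge\max\{n_*^+,n_*^-\}^2$. Replace each user $u$ by one user for every pair of subsets $T^\pm\subset\mathcal I_u^\pm$ of sizes $n_*^\pm$. The new data set is $k$-realizable.

Fix item vectors in $\mathbb R^r$, and let $\mathcal H$ be the family of item sets cut out by open affine halfspaces. Its VC dimension is at most $r+1$. Write $\|\mu\|=\max_{A\in\mathcal H}|\mu(A)|$, and let $P_T$ be uniform on $T$. Whatever her vector, the term of user $(u,T^+,T^-)$ in $\Delta$ is at most
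$$\|P_u^+-P_u^-\|+\|P_{T^+}-P_u^+\|+\|P_{T^-}-P_u^-\|.$$

Choosing a maximizing halfspace for each $u$ defines a dot-product model on $S_{k,L}$. By (2), the average of the first term is at most $n_*^{-1/2}$ once $L$ is large, uniformly over the item vectors and over $r<k$.

For the other terms, recall that the expected uniform deviation of an independent sample of size $m$ on a class of VC dimension $v$ is at most $C\sqrt{v/m}$ [18, Theorem 8.3.23]. An independent sample of size $n_*^\pm$ from $P_u^\pm$ has no repetition with probability at least $1/2$. Conditionally on this event, it is a uniform subset. Each of the last two terms therefore has average at most $2C\sqrt{(r+1)/n_*}$. Inequality (1) completes the proof. ∎

### 4.2 Setting 2: all items

When every item is either positive or negative for every user, the advantage cannot tend to zero at fixed $k$. This is a direct consequence of Forster's theorem [19] and hyperplane rounding [20]. We include it to show that the choice of setting matters.

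**Proposition 2.** *If $S$ is $k$-realizable and $\mathcal I_u^+\cup\mathcal I_u^-=\mathcal I$ for all $u$, then some one-dimensional dot product has loss at most $\frac12-\frac1{2\pi(k+1)}$.*

*Proof.* Add a coordinate for each user's threshold and restrict to the span of the item vectors. This gives $w_u,z_i\in\mathbb R^d$, with $d\le\min\{k+1,M\}$, such that $\langle w_u,z_i\rangle$ is positive on $\mathcal I_u^+$ and negative on $\mathcal I_u^-$. After a small perturbation, every $d$ of the $z_i$ are linearly independent.

Forster's theorem states that, after an invertible linear map and normalization to unit length, such vectors satisfy $\frac1M\sum_iz_iz_i^\top=I/d$. Apply the inverse transpose to the $w_u$ and normalize them too. The signs are preserved, and
$$\frac1M\sum_i|\langle w_u,z_i\rangle|\ge\frac1M\sum_i\langle w_u,z_i\rangle^2=\frac1d.$$

For a standard Gaussian vector $\xi$, set $\mathbf U_u=\operatorname{sign}\langle\xi,w_u\rangle$ and $\mathbf V_i=\operatorname{sign}\langle\xi,z_i\rangle$. Then $\mathbb E\,\mathbf U_u\mathbf V_i=\frac2\pi\arcsin\langle w_u,z_i\rangle$. For scores in $\{\pm1\}$, the sign of a difference is half that difference. The expected loss of user $u$ is therefore at most
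$$\frac12-\frac1{2\pi}\Big(\mathbb E_{P_u^+}|\langle w_u,z_i\rangle|+\mathbb E_{P_u^-}|\langle w_u,z_i\rangle|\Big)\le\frac12-\frac1{2\pi d}.$$
Averaging over users, some $\xi$ attains the bound. ∎

### 4.3 Triplet embeddings and sign-rank

An embedding $f$ satisfies a triplet $(u,i,i')$ if $\|f(u)-f(i)\|_2<\|f(u)-f(i')\|_2$.

**Corollary 2.** *For every $k\ge2$ and $\varepsilon>0$, there is a finite set of triplets that can all be satisfied in $\mathbb R^k$, but of which no embedding in $\mathbb R^{k-1}$ satisfies more than a fraction $1/2+\varepsilon$.*

*Proof.* Take all triplets $(u,i,i')$ of $S_{k,L}$ with $i\in\mathcal I_u^+$ and $i'\in\mathcal I_u^-$. For large $R$, the embedding $f(i)=\mathbf V_i$, $f(u)=R\,\mathbf U_u$ satisfies all of them. An embedding in $\mathbb R^{k-1}$ defines the $(k-1,22)$-model $s(u,i)=-\|f(u)-f(i)\|_2^2$. Since all users have the same number of triplets, the satisfied fraction is at most $1-\hat{\mathcal L}(s,S_{k,L})$. Apply (2) with $L$ large. ∎

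The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with the same signs. Its *$\eta$-probabilistic sign-rank* is the least $d$ for which some random matrix of sign-rank at most $d$ agrees with each entry with probability at least $1-\eta$. The $\eta$-approximate sign-rank lies between these two quantities [11, Section 1.3].

**Corollary 3.** *For every $d\ge3$ and $0\le\eta<1/2$, there is a matrix whose sign-rank, $\eta$-approximate sign-rank and $\eta$-probabilistic sign-rank all equal $d$.*

*Proof.* Let $k=d-1$. Threshold the realizing scores of $S_{k,L}$ strictly between each user's negative and positive items. This gives a matrix $B$ of sign-rank at most $d$.

Let $T_{u,i}=\operatorname{sign}\langle w_u,z_i\rangle$ be a $\pm1$ matrix with $w_u,z_i\in\mathbb R^k$. After a perturbation and positive rescaling, the last coordinate of every $z_i$ is $1$ or $-1$. Applying Proposition 1 to each of these two groups shows that $T$ is a $(k-1,22)$-model.

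For a uniform user and a uniform item shown to her, $T$ agrees with $B$ with probability at most $\frac12+\frac12\Delta(T,S_{k,L})$. For large $L$, this is below $1-\eta$ uniformly in $T$. The same then holds for any distribution over such matrices, so the probabilistic sign-rank of $B$ is at least $d$. ∎

## 5 Conclusion

On shown items, all of the ranking accuracy can depend on the last embedding dimension, and dense layers of bounded size cannot replace it. A flat curve of accuracy against dimension therefore gives no distribution-free evidence that larger embeddings are useless. When all items are ranked, even a bi-polar popularity model keeps an advantage of order at least $1/k$.

Two questions remain open. Our construction uses $(k/\varepsilon)^{O(k^2)}$ items to defeat dot products of dimension $k-1$, and we do not know whether a number polynomial in $k$ suffices for fixed $\varepsilon$. We also do not know whether, on all items, dimension $k-1$ always retains an advantage bounded below independently of $k$.

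## Appendix: Proof of Theorem 1

### A.1 The data set

The items are the integer points
$$\mathcal I=\{1,\dots,L\}^{k-1}\times\{-kL+1,\dots,kL\},$$
written $i=(x,y)$. Thus $M=2kL^k$ and $M^{1/k}\le2L$.

A user is a pair $u=(a,b)\in[-1,1]^{k-1}\times[0,L)$, and her feedback is
$$\mathcal I_u^+=\{(x,y)\in\mathcal I:0<y-\langle a,x\rangle-b\le1\},$$
$$\mathcal I_u^-=\{(x,y)\in\mathcal I:-1<y-\langle a,x\rangle-b\le0\}.$$
Since $\langle a,x\rangle+b\in[-(k-1)L,kL)$, each of these sets contains exactly one item for every $x$. Both therefore have size $L^{k-1}$. The vectors $\mathbf U_u=(-a,1)$ and $\mathbf V_i=(x,y)$ realize the feedback, because positive items score more than $b$ and negative items score at most $b$.

For $T\subset\mathcal I$, put $\chi_u(T)=|T\cap\mathcal I_u^+|-|T\cap\mathcal I_u^-|$. Note that $\chi_u(\mathcal I)=0$. The users of $S_{k,L}$ are supplied by the following lemma.

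**Lemma 1.** *There are $N=\lceil5L^6\ln M\rceil$ users such that, for all $T\subset\mathcal I$ and $\alpha\in[1,3/2]$,*
$$\Big(\frac1N\sum_u\chi_u(T)^2\Big)^{1/2}\le17k\,L^{-1/2}\,|T|^{1-\frac\alpha{2k}}.$$

*Proof.* First consider a random user. The coordinates of $a$ are independent with density $(1-|t|)_+$, and $b$ is independent and uniform on $[0,L)$. Let
$$\varphi=\mathbb 1_{(0,1]}-\mathbb 1_{(-1,0]},\qquad\psi(t)=\int\varphi(t+v)\varphi(v)\,dv.$$
Then $\psi(t)=0$ for $|t|\ge2$. Moreover $|\psi|\le2$, $\int\psi=0$ and $\int|\psi|\le4$, so that $\int|t\psi(t)|\,dt\le8$.

We have $\chi_u(T)=\sum_{(x,y)\in T}\varphi(y-\langle a,x\rangle-b)$. The square of this sum is non-negative, so extending the integral over $b$ to the whole line gives
$$\mathbb E\,\chi_u(T)^2\le\frac1L\sum_{i,i'\in T}\kappa(i,i'),\qquad\kappa(i,i')=\mathbb E_a\,\psi\big(y-y'-\langle a,x-x'\rangle\big).$$

Write $\rho=\|x-x'\|_\infty$ and $D=\|i-i'\|_\infty$. Suppose that $\kappa(i,i')\ne0$. The support of $\psi$ then forces $|y-y'|\le(k-1)\rho+1$. There are two cases.

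- If $\rho=0$, then $D\le1$ and $|\kappa(i,i')|\le2$.
- If $\rho\ge1$, then $D\le k\rho$. One summand of $\langle a,x-x'\rangle$ has density $\rho^{-1}(1-|t|/\rho)_+$, which is $\rho^{-2}$-Lipschitz. By independence, the density $f$ of the whole sum is also $\rho^{-2}$-Lipschitz. Using $\int\psi=0$, we obtain
$$|\kappa(i,i')|=\Big|\int\psi(t)\big(f(y-y'-t)-f(y-y')\big)\,dt\Big|\le\frac8{\rho^2}\le\frac{8k^2}{D^2}.$$

In both cases $|\kappa(i,i')|\le72k^2(2D+1)^{-2}$.

Now fix $i$ and order $T$ by distance from $i$. The $j$-th point satisfies $(2D+1)^k\ge j$. Since $\alpha\le2$ and $\alpha/k\le3/4$,
$$\sum_{i'\in T}|\kappa(i,i')|\le72k^2\sum_{j=1}^{|T|}j^{-\alpha/k}\le288k^2\,|T|^{1-\alpha/k}.$$
Hence $\mathbb E\,\chi_u(T)^2\le288k^2L^{-1}|T|^{2-\alpha/k}$.

Finally, draw $N$ independent users. For a fixed pair of items, Hoeffding's inequality shows that the average of $\chi_u(\{i\})\chi_u(\{i'\})$ exceeds its expectation by more than $L^{-3}$ with probability at most $e^{-N/(2L^6)}<M^{-2}$. Fix a sample for which this happens for no pair. Then, for every $T$, the average of $\chi_u(T)^2$ exceeds its expectation by at most
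$$|T|^2L^{-3}\le4L^{-1}|T|^{2-\alpha/k},$$
where we used $|T|^{\alpha/k}\le(2L)^2$. The lemma follows from $288k^2+4\le(17k)^2$. ∎

### A.2 Clustering the items

Fix an $(r,H)$-model $s$ with $r<k$. For each user, let $A_u$ be a set $A_{u,\tau}$ attaining the maximum in the definition of $\Delta$. Then
$$\Delta(s,S_{k,L})=\frac1{NL^{k-1}}\sum_u|\chi_u(A_u)|.\tag{3}$$
Let $d(i,i')$ be the fraction of users for which $A_u$ contains exactly one of $i$ and $i'$. This is a pseudometric on $\mathcal I$.

**Lemma 2.** *Let $0<\delta\le1$ and $B=4rH/\delta$. If $Q$ items have pairwise distances greater than $\delta$, then $Q^{1/r}\le2B\ln B$.*

*Proof.* The case $Q=1$ is immediate. Otherwise, draw $m=\lceil2\ln Q/\delta\rceil\le4\ln Q/\delta$ users independently and uniformly. A given pair of the $Q$ items is distinguished by none of them with probability at most $e^{-\delta m}\le Q^{-2}$. Some draw therefore distinguishes all pairs, and Definition 1 gives $Q\le(Hm)^r$.

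With $q=Q^{1/r}$, this implies $q\le B\ln q$. By concavity, $\ln q\le q/(2B)+\ln(2B/e)$. Combining the two inequalities gives $q\le2B\ln B$. ∎

### A.3 Summing over scales

Choose $J$ with $2^{-J}<1/N$. For $0\le j\le J$, let $Z_j$ be a maximal set of items with pairwise distances greater than $2^{-j}$. Then $|Z_0|=1$, and every item is within distance $2^{-j}$ of $Z_j$.

Since distances are multiples of $1/N$, every item $i$ is at distance zero from some $\pi_J(i)\in Z_J$. For $j\ge1$, assign to each $z\in Z_j$ a parent $p_j(z)\in Z_{j-1}$ within distance $2^{1-j}$, and define $\pi_{j-1}(i)=p_j(\pi_j(i))$. For each $j$, the sets $T_{j,z}=\{i:\pi_j(i)=z\}$, $z\in Z_j$, partition $\mathcal I$.

Telescoping gives
$$\mathbb 1_{A_u}(i)=\mathbb 1_{A_u}(\pi_0(i))+\sum_{j=1}^Je_{u,j}(\pi_j(i)),\qquad e_{u,j}(z)=\mathbb 1_{A_u}(z)-\mathbb 1_{A_u}(p_j(z)).$$
The first term does not depend on $i$, and $\chi_u(\mathcal I)=0$. Hence
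$$\chi_u(A_u)=\sum_{j=1}^J\sum_{z\in Z_j}e_{u,j}(z)\,\chi_u(T_{j,z}).$$

The average of $e_{u,j}(z)^2$ over users equals $d(z,p_j(z))\le2^{1-j}$. We apply the Cauchy–Schwarz inequality over users, then Lemma 1, then Hölder's inequality over $z$:
$$\begin{aligned}
\frac1N\sum_u|\chi_u(A_u)|&\le17kL^{-1/2}\sum_{j=1}^J2^{(1-j)/2}\sum_{z\in Z_j}|T_{j,z}|^{1-\frac\alpha{2k}}\\
&\le17kL^{-1/2}M^{1-\frac\alpha{2k}}\sum_{j=1}^J2^{(1-j)/2}\,|Z_j|^{\frac\alpha{2k}}.
\end{aligned}$$
Since $M^{1-\alpha/(2k)}\le2kL^{k-\alpha/2}$, equation (3) yields
$$\Delta(s,S_{k,L})\le34k^2L^{-(\alpha-1)/2}\sum_{j=1}^J2^{(1-j)/2}\,|Z_j|^{\frac\alpha{2k}}.\tag{4}$$

Now put $\gamma=(k-r)/k\in[1/k,1)$ and choose $\alpha=1+\gamma/2$. Then
$$\theta:=\frac{\alpha r}{2k}=\frac{(1+\gamma/2)(1-\gamma)}2\le\frac12-\frac\gamma4.$$
For $j\ge1$, apply Lemma 2 with $B=4rH2^j$. As $\ln B\le j\ln(8rH)\le4jrH$, we get $|Z_j|^{1/r}\le32j(rH)^22^j$. Raising this to the power $\theta$ gives
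$$2^{(1-j)/2}\,|Z_j|^{\frac\alpha{2k}}\le8rH\sqrt j\;2^{-j\gamma/4}.$$
Finally, $\sum_{j\ge1}\sqrt j\,2^{-j\gamma/4}\le C\gamma^{-3/2}\le Ck^{3/2}$. Substituting into (4), we obtain
$$\Delta(s,S_{k,L})\le Ck^5H\,L^{-\gamma/4}.$$
Together with (1), this proves Theorem 1. ∎
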